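# Estimating Even Schatten Norms of Sparse Matrices over Data Streams using Nearly Optimal Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency moments of a stream with insertions and deletions can be estimated in space sublinear in the number of distinct items. We consider the same question for an $n\times n$ matrix, whose $k^{th}$ moment is the sum of the $k^{th}$ powers of its singular values. Fix an even $k\ge4$ and the accuracy, and suppose that the final matrix has at most $m$ nonzero entries, where $m$ is given in advance. We present a one-pass linear sketch with update time $\tilde O(1)$ and size $\tilde O(s)$, where
$$s=\big(m\cdot\min(m,n)^{4/k}\big)^{\frac{k-2}{k+2}} .$$
We also prove that every linear sketch for real matrices needs $\Omega(s)$ rows, even for approximation to within an arbitrary constant factor.

For $m\le n$ the optimal size is therefore $m^{1-\frac{8}{k(k+2)}}$, up to logarithmic factors. This is sublinear in $m$, but polynomially larger than the size $m^{1-2/k}$ that suffices for vectors. Earlier one-pass bounds were either at least $\min(m,n^{2-4/k})$ or assumed a bounded number of entries in every row and column.

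## 1 Introduction

Let $A$ be an $n\times n$ matrix, initially zero, that is described by a stream of updates $(i,j,v)$. An update adds the number $v$, of either sign, to $A_{ij}$. We wish to estimate, in one pass,
$$F_k(A)=\|A\|_k^k=\sum_i\sigma_i(A)^k,$$
where the $\sigma_i$ are the singular values and $\|A\|_k$ is the Schatten $k$-norm. Throughout, $k\ge4$ is a fixed even integer. If $A$ is diagonal, $F_k$ is the frequency moment of Alon, Matias and Szegedy [1]. If $A$ is the adjacency matrix of an undirected graph, $F_k$ counts closed walks of length $k$.

A *linear sketch* with $d$ rows is a random linear map from matrices to $\mathbb R^d$, together with a decoder that knows the map. Constants may depend on $k$, and $\tilde O$ hides powers of $\log n$.

For a vector with $m$ nonzero entries, Ganguly [11] and Coppersmith and Kumar [9] showed that $\tilde O(m^{1-1/(k-1)})$ space suffices in the presence of deletions. Ganguly's method partitions the items by hashing and forms random linear combinations with roots of unity. His paper closes by pointing to the gap between this bound and the lower bound $m^{1-2/k}$. Indyk and Woodruff [12] closed that gap; see also [5].

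For matrices, two extreme cases are understood. Li, Nguyen and Woodruff [15] gave a sketch with $O(n^{2-4/k})$ rows, which is optimal for dense matrices [17]. Braverman et al. [3] reduced its update time to a constant. Li and Woodruff [16] obtained space $\tilde O(n^{1-2/k})$ when every row and every column has $O(1)$ nonzero entries. For a general matrix with $m$ nonzero entries, the best bound known to us is $\tilde O(\min(m,n^{2-4/k}))$, where the first term comes from recovering the whole matrix. In particular, no $o(m)$ bound was available for $m=O(n)$.

Diagonal and dense matrices both have complexity about $m^{1-2/k}$, so one might expect this bound in general. We show that the optimal size of a linear sketch is instead, up to logarithmic factors,
$$s(n,m)=\big(m\cdot\min(m,n)^{4/k}\big)^{\frac{k-2}{k+2}},\qquad 1\le m\le n^2 . \tag{1}$$
For example, it is $(m\cdot\min(m,n))^{1/3}$ when $k=4$. The result differs from earlier work in three ways.

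1. *No assumption on the positions of the entries.* We need only an upper bound $m$ on the number of nonzero entries at the end of the stream. Rows may be dense, entries may have any signs and magnitudes, and intermediate matrices need not be sparse.
2. *A matching lower bound for every density.* At $m=n^2$, (1) equals $n^{2-4/k}$. At $m=n$ it exceeds the bound of [16] by a power of $n$. Thus the assumption in [16] cannot be weakened to a bounded *average* number of entries per row.
3. *Cancellation is preserved.* Optimal algorithms for vectors treat large and small entries separately. For matrices this can destroy cancellation between signs and increase the norm polynomially. Our estimator applies thresholds only to quantities that are then multiplied by fresh random signs.

*Lower bounds.* The bound $m^{1-2/k}$ for vectors is due, up to small factors, to [2, 6]. When $k$ is not an even integer, nearly linear space is needed for sparse matrices at small enough accuracy [16], and $n^{2-o(1)}$ rows are needed for dense matrices [19]. This is the reason for restricting attention to even $k$. Our lower bound hides the dense instance of [17] in sparse noise, and uses the leverage score argument of Cohen et al. [8]. Like the bound of [17], it applies to linear sketches over the reals. We do not prove it for arbitrary streaming algorithms.

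*Other related work.* Algorithms with several passes, or with rows arriving in order, appear in [3, 4]. Kane et al. [14] use roots of unity to count subgraphs, and Kallaugher, Kapralov and Price [13] analyze vertex sampling for the same problem. Our algorithm uses sampling by squared row length [10], CountSketch [7], and the telescoping identity behind the recursive sketches of Braverman and Ostrovsky [5].

Section 2 describes the method and states the results. Section 3 analyzes the estimator, Section 4 proves the lower bound, and Section 5 concludes.

## 2 An overview of the method

Replacing $A$ by $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ doubles $n$, $m$ and $F_k$. We may therefore assume that $A$ is symmetric, so that $F_k=\operatorname{tr}A^k$. We also assume $\|A\|_k\le1$ and aim for additive error. This normalization affects only the decoder, and is removed in Section 3.5.

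Let $p=2^{-h}$ be the smallest power of two with $p^{1+k/2}\ge\min(m,n)^{1-2/k}/m$, and put
$$\theta=p^{1+k/2},\qquad r=p/\theta=p^{-k/2}.$$
Then $mp^2=\Theta(s(n,m))$. The rank of $A$ is at most $\min(m,n)$, so Hölder's inequality gives $\|A\|_F^2\le\theta m$.

The trace is a sum over closed walks with *positions* $v\in\mathbb Z_k$ and *edges* $(v,v+1)$. If the indices at each position are sampled at rate $p$, about $mp^2$ entries remain on each edge, and these can be recovered. The resulting estimate has large variance. We use denser samples, on which entries are known only approximately, to cancel most of it.

### 2.1 Halving and shrinking

A *halving family* on an index set is a sequence $\xi^{(0)},\xi^{(1)},\dots$ of mutually independent functions, each of which assigns pairwise independent uniform signs to the indices. Define
$$\varphi^{(0)}_i=1,\qquad \varphi^{(t+1)}_i=\varphi^{(t)}_i\big(1-\xi^{(t)}_i\big).$$
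Index $i$ *survives to level $t$* if $\varphi_i^{(t)}\neq0$. This has probability $2^{-t}$, and then $\varphi_i^{(t)}=2^t$. For every $T$ we have the identity of [5],
$$1=\varphi^{(T)}_i+\sum_{t<T}\varphi^{(t)}_i\xi^{(t)}_i. \tag{2}$$

Let $\operatorname{shrink}(x,\tau)=\operatorname{sign}(x)\max(|x|-\tau,0)$. If $|x'-x|\le\tau$, then $\hat x=\operatorname{shrink}(x',\tau)$ lies between $0$ and $x$, and
$$|\hat x|\le|x|,\qquad|\hat x-x|\le\min(|x|,2\tau). \tag{3}$$

We use CountSketch [7] in the following form. For a vector $x$ of dimension at most $n^2$ and a parameter $b$, it keeps $O(b\log n)$ counters. With probability $1-n^{-C}$, for any desired constant $C$, it estimates every coordinate to within $\|x_{\rm tail}\|_2/\sqrt b$. Here $x_{\rm tail}$ is $x$ without its $b$ largest coordinates.

### 2.2 Organizing the sketches

Let $\rho_i=(A^2)_{ii}$ be the squared length of row $i$. A separate sketch, described in Section 3.1, provides *rates* $\alpha_i=2^{-h_i}\in[p,1]$ such that
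$$\alpha_i\ge\rho_i,\qquad\text{and}\qquad\alpha_i\le6\rho_i\ \text{ whenever }\alpha_i>p. \tag{4}$$
We regard these rates as fixed.

Each position $v$ has its own halving family $(\xi_v^{(t)},\varphi_v^{(t)})$ on $[n]$. We call these the *vertex families*. For an edge $(v,v+1)$ and levels $0\le t,t'\le h$, the corresponding *block* is the submatrix whose rows survive to level $t$ at $v$ and whose columns survive to level $t'$ at $v+1$.

For each block, put $J=2h-t-t'$ and choose a further halving family $(\xi^{(j)},\varphi^{(j)})$ on the entries. For $0\le j\le J$, keep a CountSketch of the entries of the block that survive to level $j$. Its parameter is $b=\lceil\kappa mp^2\rceil$, with $\kappa$ chosen in Section 3.5. If $x_e^{(j)}$ denotes its estimate of entry $e$, define
$$\tilde A_e=\varphi_e^{(J)}x_e^{(J)}+\sum_{j<J}\varphi^{(j)}_e\xi^{(j)}_e\operatorname{shrink}\big(x^{(j)}_e,\sqrt{\theta2^{J-j}}\big).$$
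We keep $\Theta(\log n)$ copies of this structure for each block. Given the vertex families, all these structures are independent.

Give each nonzero entry the *mass* $1+A_e^2/\theta$. The total mass is at most $2m$. Call a CountSketch at entry level $j$ *faulty* if its input has mass greater than $b2^{J-j}$, or if its guarantee fails. For the analysis, we *repair* a faulty CountSketch by letting it return the true entries. Lemmas 1 and 3 concern the repaired process. We will show that usually nothing needs repair.

**Lemma 1.** *Condition on the vertex families. The errors $\tilde A_e-A_e$ in a block have mean zero, are uncorrelated, and satisfy*
$$\mathbf E(\tilde A_e-A_e)^2\le L\,ww'\min(A_e^2,\theta),$$
*where $w=2^{-t}/p$, $w'=2^{-t'}/p$ and $L=8h+1$.*

### 2.3 Correcting the sampled trace

Let $\Phi_v$ be the diagonal matrix with entries $\varphi_{v,i}^{(h_i)}$. For $U\subseteq\mathbb Z_k$, put
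$$W_U=\operatorname{tr}\prod_{v=0}^{k-1}(D_vA),\qquad D_v=\begin{cases}I-\Phi_v&v\in U,\\ \Phi_v&v\notin U.\end{cases}$$
Thus $W_\emptyset$ is the plain sampling estimate. Let $e(U)$ count the edges with both ends in $U$, and put $a_U=1-|U|+e(U)$.

**Lemma 2.** *The variable $Y^*=\sum_Ua_UW_U$ has mean $\operatorname{tr}A^k$ and variance $O(1)$.*

A nonempty $U$ cuts the cycle into *segments* between consecutive elements of $U$. If $U$ is a single proper arc of the cycle, then $a_U=0$. Hence every nonempty $U$ with $a_U\ne0$ gives **at least two segments, each of length at most $k-2$**.

For such a $U$, identity (2) gives
$$W_U=\sum_{\mathbf t}\sum_{\mathbf i}\ \prod_{v\in U}\varphi^{(t_v)}_{v,i_v}\xi^{(t_v)}_{v,i_v}\ \prod_\gamma P_\gamma. \tag{5}$$
Here $\mathbf t\in\{0,\dots,h-1\}^U$, and $\mathbf i\in[n]^U$ is restricted by $t_v<h_{i_v}$. For the segment $\gamma$ from $v$ to $v'$,
$$P_\gamma=(A\Phi_{v+1}A\cdots\Phi_{v'-1}A)_{i_v,i_{v'}} .$$

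We now estimate $P_\gamma$. An index at a position $v\in U$ is *read at level* $t_v$, and an index $i$ at any other position is read at level $h_i$. The *weight* of an index is $w_i=2^{-\text{level}}/p$. On each edge, $\tilde A$ denotes the entries estimated from the blocks at these levels. Using the first copy of each block, compute
$$y=\Phi_{v+1}\tilde A\cdots\Phi_{v'-1}\tilde A\,\mathbf e_{i_{v'}},$$
where $\mathbf e_i$ is a standard basis vector. For a segment of length one, $y=\mathbf e_{i_{v'}}$. Put
$$\tilde P_\gamma=\sum_lA_{i_v,l}\,y_l,\qquad\tau_\gamma^2=4L\theta\,w_{i_v}\sum_lw_ly_l^2 .$$

The decoder knows $\tau_\gamma$. It takes the median of $\sum_l\tilde A_{i_v,l}y_l$ over the copies on the first edge of $\gamma$, and shrinks this median by $\tau_\gamma$. Call the result $\hat P_\gamma$. By Lemma 1 and Chebyshev's inequality, each copy is within $\tau_\gamma$ of $\tilde P_\gamma$ with probability at least $3/4$. So the median is within $\tau_\gamma$ with probability $1-n^{-C}$. If it is not, we call it faulty and repair it by setting $\hat P_\gamma=\tilde P_\gamma$.

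Let $\hat W_U$ be (5) with $\hat P_\gamma$ in place of $P_\gamma$. Let $\hat W_\emptyset=\operatorname{tr}\prod_v(\Phi_v\tilde A)$, using the first copy of each block. Our estimator is
$$Y=\sum_Ua_U\hat W_U .$$

**Lemma 3.** $\mathbf E[Y]=\operatorname{tr}A^k$ *and* $\mathbf{Var}[Y]=O(\log^{3k}n)$.

Averaging independent copies of $Y$ gives the first of our two theorems.

**Theorem 4.** *Let $k\ge4$ be even, $1\le m\le n^2$ and $1/n\le\epsilon\le1/2$. There is a linear sketch with $\tilde O(\epsilon^{-4}s(n,m))$ rows with the following guarantee. For each real $n\times n$ matrix $A$ with at most $m$ nonzero entries, it returns $(1\pm\epsilon)F_k(A)$ with probability at least $2/3$.*

*On a stream of $\operatorname{poly}(n)$ integer updates of magnitude $\operatorname{poly}(n)$, it uses one pass and $\tilde O(\epsilon^{-4}s(n,m))$ bits, including random seeds and decoding. An update takes time $\tilde O(\epsilon^{-2})$, and decoding takes time $n^{O(k)}$.*

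**Theorem 5.** *For every even $k\ge4$ and every $D\ge1$, there are $c>0$ and $m_0$ such that the following holds for $m_0\le m\le n^2$. Suppose that a linear sketch approximates $F_k(A)$ to within a factor $D$, with probability at least $2/3$, for each real $n\times n$ matrix with at most $m$ nonzero entries. Then it has at least $c\,s(n,m)$ rows.*

## 3 Analysis

*Notation.* We write $\|\cdot\|_{\rm op}$ for the operator norm and $|A|=(A^2)^{1/2}$. Inequalities between vectors or matrices are entrywise. Since $\|A\|_k\le1$, we have $\|A\|_{\rm op}\le1$ and $(A^{2g})_{ii}\le\rho_i$ for $g\ge1$. Jensen's inequality gives
$$\sum_i\big((A^{2g})_{ii}\big)^a\le\operatorname{tr}|A|^{2ga}\le1\qquad\text{if }a\ge1\text{ and }2ga\ge k. \tag{6}$$

*Overview of the analysis.* Section 3.1 treats the rates and the entries, and Section 3.2 treats $Y^*$. Section 3.3 bounds the variance of $Y-Y^*$ by traces of products of nonnegative matrices. Section 3.4 bounds these traces, and Section 3.5 completes the proof of Theorem 4.

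### 3.1 Rates and entries

Hash the rows, pairwise independently, into $\lceil100mp^2\rceil$ buckets. In each bucket keep the sketch of [1] for the sum of the squared entries, with relative error and failure probability $1/10$. The other rows in the bucket of row $i$ contribute at most $\theta/(100p^2)\le p/100$ in expectation. By Markov's inequality, a median over $O(\log n)$ repetitions satisfies
$$0.9\rho_i\le\hat\rho_i\le1.1\rho_i+p/8$$
for all $i$, with probability $1-n^{-C}$.

Let $\alpha_i$ be the smallest power of two in $[p,1]$ that is at least $\min(1,2\hat\rho_i)$. Then $\alpha_i\ge\rho_i$. If $\alpha_i\ge2p$, then $\alpha_i<4\hat\rho_i\le4.4\rho_i+\alpha_i/4$. This proves (4).

*Proof (of Lemma 1).* After repair, the CountSketch at level $J$ is exact, since a nonfaulty one has at most $b$ nonzero inputs. At level $j<J$, the input of a nonfaulty CountSketch has squared length at most $\theta b2^{J-j}$. So its error is at most $\sqrt{\theta2^{J-j}}$.

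By (3), the error $\eta_e^{(j)}$ after shrinking has square at most $\min(A_e^2,4\theta2^{J-j})$. It does not depend on $\xi^{(j)},\xi^{(j+1)},\dots$. By (2),
$$\tilde A_e-A_e=\sum_{j<J}\varphi^{(j)}_e\xi^{(j)}_e\eta^{(j)}_e .$$
The summands have mean zero and are uncorrelated for distinct pairs $(e,j)$. Since $\mathbf E(\varphi_e^{(j)})^2=2^j$, the variance is at most $4J2^J\min(A_e^2,\theta)$. Finally, $2^J=ww'$ and $J\le2h$. $\square$

### 3.2 Expectation and variance of $Y^*$

*Proof (of Lemma 2).* Let $Z_V=\sum_{U\supseteq V}W_U$. This is the trace with $I-\Phi_v$ at the positions in $V$ and $I$ elsewhere. The definition of $a_U$ gives
$$Y^*=\operatorname{tr}A^k-\sum_vZ_{\{v\}}+\sum_vZ_{\{v,v+1\}} .$$
The diagonal entries of $I-\Phi_v$ are uncorrelated, with mean zero and variance at most $1/\alpha_i$. So the last two sums have mean zero. As $0\le(A^k)_{ii}\le\rho_i\le\alpha_i$,
$$\mathbf EZ_{\{v\}}^2\le\sum_i(A^k)_{ii}^2/\alpha_i\le\operatorname{tr}A^k\le1 .$$
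Put $\delta_i=(|A|^{k-1})_{ii}$. The Cauchy–Schwarz inequality gives $(A^{k-1})_{ij}^2\le\delta_i\delta_j$ and $\delta_i^2\le\rho_i(A^{2k-4})_{ii}$. Hence
$$\mathbf EZ_{\{v,v+1\}}^2\le\sum_{i,j}A_{ij}^2\frac{\delta_i\delta_j}{\alpha_i\alpha_j}\le\sum_i\frac{\rho_i\delta_i^2}{\alpha_i^2}\le\operatorname{tr}A^{2k-4}\le1,$$
where the last step uses $2k-4\ge k$. $\square$

### 3.3 Variance of $Y-Y^*$: reduction to patterns

Fix a nonempty $U$ with $a_U\neq0$, and fix $\mathbf t$. The numbers $P_\gamma$ and $\hat P_\gamma$ do not depend on the sign functions $\xi_v^{(t_v)}$, $v\in U$. This includes the repairs, because the blocks that are used depend on position $v$ only through its survivors to level $t_v$. The contribution of $\mathbf t$ to $\hat W_U-W_U$ therefore has mean zero and second moment
$$\sum_{\mathbf i}\mathbf E\Big[\prod_{v\in U}\big(\varphi^{(t_v)}_{v,i_v}\big)^2\Big(\prod_\gamma\hat P_\gamma-\prod_\gamma P_\gamma\Big)^2\Big]. \tag{7}$$

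Let $R_\gamma$ and $\tilde R_\gamma$ be the products of $P_{\gamma'}$ and of $\tilde P_{\gamma'}$, respectively, over $\gamma'\ne\gamma$. By (3), replacing one factor at a time gives
$$\Big|\prod_\gamma\hat P_\gamma-\prod_\gamma\tilde P_\gamma\Big|\le\sum_\gamma\min(|\tilde P_\gamma|,2\tau_\gamma)\,|\tilde R_\gamma| .$$
Since $|\tilde R_\gamma|\le|R_\gamma|+|\tilde R_\gamma-R_\gamma|$, it follows that
$$\Big|\prod_\gamma\hat P_\gamma-\prod_\gamma P_\gamma\Big|\le\Big|\prod_\gamma\tilde P_\gamma-\prod_\gamma P_\gamma\Big|+\sum_\gamma|\tilde P_\gamma(\tilde R_\gamma-R_\gamma)|+2\sum_\gamma\tau_\gamma|R_\gamma| . \tag{8}$$

We substitute each term of (8) into (7), at the cost of a constant factor. Each squared term is the square of a multilinear expression in the matrices $\tilde A$ and $\Phi_v$. For $\tau_\gamma^2R_\gamma^2$, it is a weighted sum over $l$ of such squares. We take expectations in two steps.

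1. Condition on the vertex families and write $\tilde A=A+(\tilde A-A)$ on each edge where $\tilde A$ occurs. Call an edge *noisy* if the second summand is chosen. By Lemma 1, different sets of noisy edges, and different entries on them, give orthogonal terms.
2. At each position outside $U$ whose index is still summed inside the square, write $\Phi_v=I+(\Phi_v-I)$. The choices of positions with the second summand, and of indices at these positions, again give orthogonal terms.

This bounds (7) by $O(L^k)$ times a sum of $O(1)$ *patterns*, which we now describe. A pattern marks some positions, including all of $U$. Its value is a sum over the indices at the marked positions. A marked index contributes the factor $2^{\text{level}}=1/(pw_i)$. Consecutive marked indices $i,j$ contribute one of the following *links*, where $M_{ij}=\min(A_{ij}^2,\theta)$.

| Link | Length | Factor |
|---|---|---|
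| plain | $g\ge1$ | $(A^g)_{ij}^2$ |
| noisy | $1$ | $w_iw_jM_{ij}$ |
| threshold | $1$ | $w_iw_j\theta$ |

Only two types of pattern occur.

- **Type I** arises from the first two terms of (8). It has at least one noisy link and no threshold link. The first edge of a segment is never noisy.
- **Type II** arises from $\tau_\gamma R_\gamma$. It has one threshold link, on the first edge of $\gamma$. Noisy links occur only on the remaining edges of $\gamma$.

The same expansion applies to $\hat W_\emptyset-W_\emptyset$. This difference has mean zero by Lemma 1, and gives only patterns of Type I.

In both types, *a position in $U$ meets at most one link that is not plain*. For Type II this holds because there are at least two segments. Put $c_i=\alpha_i/p$. An index that meets $\nu$ such links has the total factor $w_i^{\nu-1}/p$. Outside $U$ we have $w_i=c_i$. In $U$ we have $w_i\ge c_i$ and $\nu\le1$. In either case the factor is at most $c_i^{\nu-1}/p$.

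Define $z_i=\sqrt{c_i}$ and the symmetric nonnegative matrices
$$B_g(i,j)=\frac{(A^g)_{ij}^2}{p\,z_iz_j},\qquad N(i,j)=\frac{z_iz_jM_{ij}}p .$$
The value of a pattern is then at most the trace of a cyclic product, with $B_g$ for a plain link, $N$ for a noisy link, and $zz^T/r$ for a threshold link. Note that $N\le zz^T/r$.

### 3.4 Bounding the patterns

Call $i$ *heavy* if $c_i>1$, and *light* otherwise. By (4) and (6),
$$\sum_{i\text{ heavy}}c_i^{k/2}\le6^{k/2}r . \tag{9}$$
Write $N=N_0+H$, where $N_0$ keeps the entries with both indices light. Then $N_0\le B_1$.

**Lemma 6.**
1. $B_gz\le z$ *and* $\|B_g\|_{\rm op}\le1$.
2. $z^THz=O(r)$ *and* $\|H\|_F=O(1)$.
3. *If $k\ge6$, then* $\|Hz\|_2^2=O(r)$.

*Proof.* We have $(B_gz)_i=(A^{2g})_{ii}/(pz_i)\le z_i$. The Schur test then gives the bound on the operator norm.

For part 2, use $\sum_jM_{ij}\le\rho_i\le pc_i$ for pairs with one heavy index, and $M_{ij}\le\theta$ for pairs with two. By (9) and $k\ge4$,
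$$z^THz\le2\sum_{i\text{ heavy}}c_i^2+\frac1r\Big(\sum_{i\text{ heavy}}c_i\Big)^2=O(r).$$
Since $H\le zz^T/r$, we get $\|H\|_F^2\le z^THz/r=O(1)$.

For part 3, the same estimates give $(Hz)_i=O(c_i^{3/2})$ for heavy $i$. The squares of these numbers sum to $O(r)$ by (9), since $k/2\ge3$. For light $i$,
$$(Hz)_i\le\frac1r\sum_{j\text{ heavy}}c_j=O(1).$$
So the squares over light $i$ sum to $O(z^THz)=O(r)$. $\square$

**Lemma 7.** *Let each of $Q_1,\dots,Q_\ell$ be a matrix $B_g$, of length $g$, or the matrix $H$, of length one. Suppose that the total length is $k-1$. If at most one factor is $H$, or if $k\ge6$, then*
$$z^TQ_1\cdots Q_\ell\,z=O(r).$$

*Proof.* Factors $B_g$ at either end can be removed using $B_gz\le z$. With exactly one factor $H$, this leaves $z^THz=O(r)$. With two or more, it leaves at most $\|Hz\|_2^2$ times the operator norms of the middle factors. This is $O(r)$ for $k\ge6$, by Lemma 6.

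Now suppose that no factor is $H$. For $1\le g\le k-1$, define
$$\pi_g(i,j)=\frac{(A^g)_{ij}^2}{pc_i},\qquad f_g(i)=\sum_j\pi_g(i,j)=\frac{(A^{2g})_{ii}}{pc_i}\le1,$$
and let $f(i)=\max_gf_g(i)^{1/g}$.

The product is a sum over walks $i_0,\dots,i_\ell$. Choose any vertex of a walk as its root. The weight of the walk equals $c_{\rm root}$ times the product of the numbers $\pi_g$ along the steps directed away from the root.

Root each walk at a vertex where $f$ is largest. Fix the place and the index $i$ of the root, and sum over the other indices, starting from the two ends. A step of length $g$ contributes at most $f(i)^g$. Therefore
$$z^TQ_1\cdots Q_\ell z\le k\sum_ic_if(i)^{k-1}\le k\sum_{g=1}^{k-1}\sum_ic_if_g(i)^{(k-1)/g}.$$
Let $a=\max(1,k/(2g))$, so that $a\le(k-1)/g$ and $a\le k/2$. By (6), the inner sum is at most
$$\sum_ic_if_g(i)^a\le p^{-a}\sum_i\big((A^{2g})_{ii}\big)^a\le p^{-k/2}=r.\qquad\square$$

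**Lemma 8.** *Every pattern has value $O(1)$.*

*Proof.* Expand each factor $N$ as $N_0+H$.

Consider Type I. If two factors are $H$, bound them in Frobenius norm and the others in operator norm. The trace is then $O(1)$ by Lemma 6. Otherwise, choose the factor $H$ if there is one, and any factor $N_0$ if there is none. Bound the chosen factor by $zz^T/r$, and each remaining $N_0$ by $B_1$. The trace is at most $r^{-1}z^TQ_1\cdots Q_\ell z$, where no factor is $H$. Lemma 7 applies.

In Type II the factor $zz^T/r$ is already present. Bound each $N_0$ by $B_1$. For $k\ge6$, Lemma 7 applies directly. For $k=4$, the segment $\gamma$ has length at most two. So at most one link is noisy, and Lemma 7 applies again. $\square$

*Proof (of Lemma 3).* The difference $Y-Y^*$ is a sum of $O((h+1)^k)$ terms with bounded coefficients. Each term has mean zero and, by Lemma 8, second moment $O(L^k)$. Since $h,L=O(\log n)$, the claim follows from Lemma 2 and the triangle inequality in $L^2$. $\square$

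### 3.5 Completing the algorithm

*Proof (of Theorem 4).* The sketch of [1] estimates $\|A\|_F$ to within a factor of two. If the estimate is zero, we return zero. Otherwise, since $n^{-1/2}\|A\|_F\le\|A\|_k\le\|A\|_F$, it provides $O(\log n)$ consecutive powers of two $\Lambda$ that bracket $\|A\|_k$. For each $\Lambda$ we run the decoder on $A/\Lambda$, using the same sketch. Call $\Lambda$ *valid* if $\Lambda\ge\|A\|_k$.

Average $R=\Theta(\epsilon^{-2}\log^{3k+1}n)$ independent copies of $Y$, and multiply by $\Lambda^k$. By Lemma 3 and Chebyshev's inequality, with probability at least $0.95$ the repaired process has error at most $2^{-k-3}\epsilon\Lambda^k$ for all valid $\Lambda$.

There are $O(R\log^4n)$ CountSketches. For a valid $\Lambda$, the expected mass of the input at levels $(t,t',j)$ is at most
$$2m\,2^{-t-t'-j}=2mp^2\,2^{J-j}.$$
So it exceeds $b2^{J-j}$ with probability at most $2/\kappa$. Take $\kappa=\Theta(R\log^5n)$. There are $n^{O(k)}$ other possible faults, each of probability $n^{-C}$, and we take $C$ large enough. With probability at least $0.95$, no repair is then needed for any valid $\Lambda$.

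Try the values of $\Lambda$ in decreasing order. Return the first estimate that is at least $2^{-k-1}\Lambda^k$. The search stops no later than the smallest valid $\Lambda$, for which $F_k>2^{-k}\Lambda^k$. When it stops, $F_k\ge2^{-k-2}\Lambda^k$, so the relative error is at most $\epsilon$.

The number of counters is $\tilde O(Rb)=\tilde O(\epsilon^{-4}s(n,m))$, and an update changes $\tilde O(R)$ of them. Every hash function is at most four-wise independent, and so has a seed of $O(\log n)$ bits. For integer streams, each counter has $O(\log n)$ bits. Rounding thresholds up to powers of two avoids square roots and changes only constants. Entry estimates can be recomputed when needed, so nested loops evaluate (5) in time $n^{O(k)}$ and polylogarithmic additional space. $\square$

## 4 Lower bound

The hard instance is a dense block hidden among sparse entries of the same size. We first show that a sketch can devote little of its rank to the block. We then follow the argument of Li and Woodruff [17] inside the block.

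*Proof (of Theorem 5).* If $m<n$, restrict to an $m\times m$ submatrix. We may thus assume $n\le m\le n^2$. In this section, put
$$r=\Big\lfloor\tfrac12\big(m/n^{1-2/k}\big)^{k/(k+2)}\Big\rfloor .$$
Then $r\le n$, $r^2\le m/4$, and $r\to\infty$ with $m$. Also,
$$r^{1+k/2}=\Theta\big(n(m/n)^{k/2}\big),\qquad mr^{-4/k}=\Theta(s(n,m)). \tag{10}$$

*The two distributions.* Let $\Omega_0$ contain each entry independently with probability $q=m/(4n^2)$. Choose independent uniform $r$-subsets $I,J$ of $[n]$, and let $\Omega=\Omega_0\cup(I\times J)$. Then $|\Omega|\le m$ with probability $1-o(1)$.

Let $G$ have independent standard Gaussian entries on $\Omega$ and zeros elsewhere. Let $u,v$ be independent standard Gaussian vectors supported on $I,J$. We compare
$$A_0=G\qquad\text{and}\qquad A_1=G+\lambda uv^T,\qquad\lambda=\beta r^{1/k-1/2},$$
where $\beta$ is a large constant.

Let $d_i$ and $d_j'$ count the elements of $\Omega$ in row $i$ and column $j$. The noncommutative Khintchine inequality [18] gives
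$$\mathbf E[F_k(G)\mid\Omega]=O\Big(\sum_id_i^{k/2}+\sum_j(d_j')^{k/2}\Big).$$
Each count is at most a binomial variable of mean $m/(4n)\ge1/4$, plus $r$ if the row or column meets the block. By (10), $\mathbf EF_k(G)=O(r^{1+k/2})$. Thus $\|G\|_k=O(r^{1/2+1/k})$ with probability $0.99$.

On the other hand, $\|\lambda uv^T\|_k\ge\beta r^{1/2+1/k}/2$ with probability $1-o(1)$. For $\beta$ large enough in terms of $D$ and $k$, a factor-$D$ approximation therefore distinguishes $A_0$ from $A_1$ with advantage greater than $1/4$. By averaging, some fixed sketch matrix $S$, with $d$ rows, has this advantage. We may reveal $\Omega,I,J$ to the decoder.

*The rank devoted to the block.* Let $S_\Omega$ consist of the columns of $S$ indexed by $\Omega$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\Omega$ onto the row space of $S_\Omega$. Observing the sketch of $A$ is equivalent to observing $\Pi A$.

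For $e\in\Omega$, the diagonal entry $\Pi_{ee}$ is the leverage score
$$\ell(e,\Omega)=\min\{\|x\|_2^2:\ x\in\mathbb R^\Omega,\ S_\Omega x=S_e\}.$$
These scores sum to at most $d$, and each can only decrease when $\Omega$ grows. As in [8],
$$d\ge\mathbf E\sum_{e\in\Omega_0}\ell(e,\Omega_0)=q\sum_{e\in[n]^2}\mathbf E\,\ell(e,\Omega_0\cup\{e\}).$$
Let $K$ be the principal submatrix of $\Pi$ indexed by $I\times J$. Each entry belongs to the block with probability $r^2/n^2$, independently of $\Omega_0$. Hence
$$\mathbf E\operatorname{tr}K\le\frac{r^2}{n^2}\cdot\frac dq=\frac{4r^2d}m . \tag{11}$$

*Indistinguishability.* Let $X=\lambda^2K(uv^T)$, regarded as an $r\times r$ matrix. The entries of $uv^T$ have identity covariance, and the eigenvalues of $K$ lie in $[0,1]$. By (11),
$$\mathbf E\|X\|_F^2\le\lambda^4\,\mathbf E\operatorname{tr}K\le4\beta^4r^{4/k}d/m .$$
Put $\delta=1/100$. If $d<c\,s(n,m)$ for a small enough $c$, then (10) makes this at most $\delta^3$. With probability at least $1-\delta$ over $\Omega,I,J$, the event $\mathcal G=\{\|X\|_F^2\le\delta\}$ therefore has probability at least $1-\delta$ over $u,v$. Fix such $\Omega,I,J$.

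For independent standard Gaussian vectors $u',v'$ and a fixed $X$ with $\|X\|_F^2\le\delta$,
$$\mathbf E\,e^{u'^TXv'}=\prod_i(1-\sigma_i(X)^2)^{-1/2}\le(1-\delta)^{-1/2}.$$
Conditioned on $\mathcal G$, the law of $\Pi A_1$ is a mixture of shifts of the Gaussian $\Pi A_0$. Its $\chi^2$-divergence from the law of $\Pi A_0$ thus satisfies
$$1+\chi^2=\mathbf E\big[e^{u'^TXv'}\,\big|\,(u,v)\in\mathcal G,\ (u',v')\in\mathcal G\big]\le(1-\delta)^{-3/2}.$$
Removing both conditionings, the total variation distance is at most
$$2\delta+\big((1-\delta)^{-3/2}-1\big)^{1/2}<1/4 .$$
This contradicts the advantage obtained above. $\square$

## 5 Conclusions

For every even $k\ge4$ and fixed accuracy, we have determined, up to logarithmic factors, the optimal size of a linear sketch for $F_k$ of an $n\times n$ matrix with at most $m$ nonzero entries. As for vectors, space sublinear in the number of distinct items suffices. For $m\le n$, however, the exponent is $1-\frac8{k(k+2)}$ rather than $1-\frac2k$. We have not optimized the dependence on $\epsilon$ or the decoding time. It remains open whether the lower bound extends to all one-pass algorithms for streams with deletions.

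## References

1. N. Alon, Y. Matias and M. Szegedy. "The space complexity of approximating the frequency moments". *Journal of Computer and System Sciences*, 58(1):137–147, 1999.
2. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. "An information statistics approach to data stream and communication complexity". In *FOCS*, 2002.
3. V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff and L. F. Yang. "Matrix norms in data streams: faster, multi-pass and row-order". In *ICML*, 2018.
4. V. Braverman, R. Krauthgamer, A. Krishnan and R. Sinoff. "Schatten norms in matrix streams: hello sparsity, goodbye dimension". In *ICML*, 2020.
5. V. Braverman and R. Ostrovsky. "Recursive sketching for frequency moments". arXiv:1011.2571, 2010.
6. A. Chakrabarti, S. Khot and X. Sun. "Near-optimal lower bounds on the multi-party communication complexity of set disjointness". In *CCC*, 2003.
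7. M. Charikar, K. Chen and M. Farach-Colton. "Finding frequent items in data streams". In *ICALP*, 2002.
8. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. "Uniform sampling for matrix approximation". In *ITCS*, 2015.
9. D. Coppersmith and R. Kumar. "An improved data stream algorithm for frequency moments". In *SODA*, 2004.
10. A. Frieze, R. Kannan and S. Vempala. "Fast Monte-Carlo algorithms for finding low-rank approximations". *Journal of the ACM*, 51(6):1025–1041, 2004.
11. S. Ganguly. "Estimating frequency moments of data streams using random linear combinations". In *RANDOM*, 2004.
12. P. Indyk and D. P. Woodruff. "Optimal approximations of the frequency moments of data streams". In *STOC*, 2005.
13. J. Kallaugher, M. Kapralov and E. Price. "The sketching complexity of graph and hypergraph counting". In *FOCS*, 2018.
14. D. M. Kane, K. Mehlhorn, T. Sauerwald and H. Sun. "Counting arbitrary subgraphs in data streams". In *ICALP*, 2012.
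15. Y. Li, H. L. Nguyen and D. P. Woodruff. "On sketching matrix norms and the top singular vector". In *SODA*, 2014.
16. Y. Li and D. P. Woodruff. "On approximating functions of the singular values in a stream". In *STOC*, 2016.
17. Y. Li and D. P. Woodruff. "Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings". In *RANDOM*, 2016.
18. F. Lust-Piquard. "Inégalités de Khintchine dans $C_p$ ($1<p<\infty$)". *C. R. Acad. Sci. Paris, Série I*, 303:289–292, 1986.
19. L. F. Yang. "Near-optimal bounds for sketching the Schatten norms". arXiv:2608.22247, 2026.
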